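\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wtE}{\widetilde{\mathbb{E}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sE}{\mathsf{E}}

\title{Multiple Cliques Beyond Total Size $\sqrt n$:\\
An SoS Lower Bound with Exact Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the Sum-of-Squares (SoS) hierarchy can certify that $G\sim G(n,1/2)$
does not contain $t$ disjoint cliques of given sizes. Mosievskiy and Reyzin gave a
degree-$d$ integrality gap for $t$ cliques of size $k$ when
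$kt\le n^{1/2-c\sqrt{d/\log n}}$. Their relaxation sees the sizes only through its
objective.

We show that the total size may be as large as $n$, even if the size of every clique
is imposed as an equation. With high probability, degree-$d$ SoS fails to refute
disjoint cliques of sizes exactly $k_1,\dots,k_t$, simultaneously for all sequences with
\[
\max_j k_j\le n^{1/2-c\sqrt{d/\log n}}\qquad\text{and}\qquad \sum_j k_j\le n .
\]
This includes partitions of the whole vertex set. The second condition is necessary,
and for $d=o(\log n)$ the first is optimal up to a factor $n^{o(1)}$. The proof is a
reduction to one clique that loses only a constant factor in the degree.
\end{abstract}

\section{Introduction}
The largest clique in $G(n,1/2)$ has about $2\log_2 n$ vertices, but the known
efficient certificates exclude only cliques of order $\sqrt n$. This gap is the
refutation form of the \emph{planted clique} problem~\cite{Jerrum,Kucera}. Barak,
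Hopkins, Kelner, Kothari, Moitra and Potechin~\cite{BHKKMP} proved that it persists
in the SoS hierarchy: at degree $d$ the clique relaxation has value at least
$n^{1/2-c\sqrt{d/\log n}}$.

Containing $t$ disjoint $k$-cliques is a stronger property, so it might be easier to
refute. Mosievskiy and Reyzin~\cite{MR} considered the relaxation that maximizes
the total size of $t$ disjoint cliques. Their main theorem gives value $kt(1-o(1))$
when $kt\le n^{1/2-c\sqrt{d/\log n}}$. It leaves open what happens for larger $kt$,
and what happens when SoS may use the equations saying that each clique has exactly
$k$ vertices. We answer both questions.
\begin{itemize}[leftmargin=2em,nosep]
\item \textbf{Exact lower bound.} If the cliques fit into $n$ vertices, the threshold
for refutation is governed, up to $n^{o(1)}$, by the size of the largest one.
\item \textbf{Reduction.} A single-clique lower bound with two regularity properties
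implies such a bound for any number of cliques.
\end{itemize}

\subsection{Main result: cliques of prescribed sizes in \texorpdfstring{$G(n,1/2)$}{G(n,1/2)}}
Theorem~\ref{thm:main} gives an absolute constant $c$ for which the following holds
with high probability. Whenever $k_j\le n^{1/2-c\sqrt{d/\log n}}$ for all $j$ and
$\sum_jk_j\le n$, some degree-$d$ pseudoexpectation satisfies the clique constraints,
the disjointness constraints, and all $t$ equations $\sum_i x_{i,j}=k_j$.

For equal sizes, this replaces $kt$ by $k$ in the hypothesis of~\cite{MR}, allows
every $t\le n/k$, and applies to a stronger program. For instance, if
$k\le n^{1/2-\varepsilon}$ divides $n$, then SoS needs degree
$\Omega(\varepsilon^2\log n)$ to refute a $K_k$-factor in $G(n,1/2)$. By
complementation, the same holds for an equitable coloring with $n/k$ colors.

Two lines of earlier work are closest. Pang~\cite{Pang} obtained the exact size
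equation for \emph{one} clique of size $n^{1/2-\varepsilon}$, at degree
$\Omega(\varepsilon^2\log n/\log\log n)$. Applying his theorem on $t$ disjoint blocks
of vertices stays within $tk^2\le n$. Our range reaches $tk^2=n^{3/2-o(1)}$, and our
degree has no $\log\log n$ loss.

Kothari and Manohar~\cite{KM} proved a lower bound for coloring $G(n,1/2)$ with
$n^{1/2+\varepsilon}$ colors when a vertex may get several colors, and Potechin and
Xu~\cite{PX} treated one color per vertex. A bound of the latter kind already takes
the \emph{objective value} in~\cite{MR} past $\sqrt n$. The coloring programs do not
prescribe the class sizes, however, and these equations are our main concern. Kothari,
O'Donnell and Schramm~\cite{KOS} discuss why exact global constraints are difficult,
and handle them for random constraint satisfaction problems. Our bound on the size of
an individual clique is inherited from~\cite{BHKKMP}; we do not improve it.

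\subsection{Complementary result: a reduction to one clique}
Call a pseudoexpectation for one clique \emph{balanced} if its size is concentrated
and no vertex has much more than the average marginal. Theorem~\ref{thm:reduction}
starts from a balanced pseudoexpectation of size $\mu$ and degree $O(d)$ on a random
graph with $n/(2^{O(d)}\log^9n)$ vertices. It produces an exact degree-$d$ solution on
$G(n,1/2)$ for all sizes $k_j\le\mu/\log^{14}n$. Better balanced lower bounds for one
clique therefore carry over to many cliques.

The natural planted model is of no direct use in this range. Once $tk^2\gg n$, it is
detected by counting edges, and the quieter planted coloring of Kothari, Vempala, Wein
and Xu~\cite{KVWX} works only for $k\ll n^{1/3}$. Our proof uses no planted
distribution with several cliques. Accordingly, our results concern refutation and
have no bearing on the detection conjecture of~\cite{MR}.

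\section{A Sum-of-Squares Lower Bound for Cliques of Exact Sizes}\label{sec:main}
The construction has three stages. First we cover the vertices by independent
pseudo-cliques, as in~\cite{KM}, and repair the few omissions as in the alteration
argument for dominating sets~\cite{AS}. Next we make the pseudo-cliques disjoint and
find in each a large \emph{core} of exactly known size. The core is grown in twenty
steps from a true clique of size $O(d)$, which serves as an absorber in the spirit
of~\cite{RRS}. Finally we cut the pseudo-cliques into pieces of the required sizes.
A pseudo-clique may have to receive a non-integral number of pieces, and Grigoriev's
knapsack functional~\cite{Grigoriev} makes this possible.

\subsection{Disjoint cliques and SoS preliminaries}

\subsubsection{Pseudoexpectations}
Logarithms are to base $2$, $n$ is large, and $(b)_s=b(b-1)\cdots(b-s+1)$. All
variables are Boolean, so all polynomials are reduced to multilinear form. We write
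$x_S=\prod_{i\in S}x_i$.

\begin{definition}[pseudoexpectation]
A \emph{degree-$D$ pseudoexpectation} is a linear functional $\wtE$ on polynomials of
degree at most $D$, with $\wtE[1]=1$ and $\|h\|^2:=\wtE[h^2]\ge0$ for $\deg h\le D/2$.
\end{definition}

\begin{definition}[equations and bounds]
$\wtE$ satisfies the \emph{equation} $q=0$ if $\wtE[qh]=0$ whenever
$\deg q+\deg h\le D$. It satisfies the \emph{bound} $|q|\le\beta$ if
$|\wtE[qh^2]|\le\beta\|h\|^2$ whenever $\deg q+2\deg h\le D$. For a polynomial $q$,
the notation $q=\alpha+O(\beta)$ means that a bound $|q-\alpha|\le O(\beta)$ is
satisfied.
\end{definition}

By polarization, a bound $|q|\le\beta$ gives $|\wtE[qgh]|\le\beta\|g\|\|h\|$. Taking
$g=qh$, we get
\begin{equation}\label{eq:op}
\|qh\|\le\beta\|h\|\qquad\text{if }3\deg q+2\deg h\le D .
\end{equation}
A tensor product of positive semidefinite (PSD) forms is PSD. Hence a product of
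degree-$D$ pseudoexpectations on disjoint sets of variables is nonnegative on $h^2$
whenever $h$ has degree at most $D/2$ \emph{in each factor}. For the same reason, the
product keeps the bounds of its factors. It also keeps their equations.

\subsubsection{The exact refutation program}
For positive integers $k_1,\dots,k_t$, the system $\cS(G;k_1,\dots,k_t)$ has variables
$x_{i,j}$, with $i\in[n]$ and $j\in[t]$, and the following equations.
\begin{enumerate}[leftmargin=2em,nosep]
\item \textbf{Clique:} $x_{u,j}x_{v,j}=0$ for distinct non-adjacent $u,v$.
\item \textbf{Disjointness:} $x_{i,j}x_{i,j'}=0$ for $j\ne j'$.
\item \textbf{Size:} $\sum_i x_{i,j}=k_j$ for every $j$.
\item \textbf{Covering}, included when $\sum_jk_j=n$: $\sum_jx_{i,j}=1$ for every $i$.
\end{enumerate}
A degree-$d$ pseudoexpectation satisfying the system rules out a degree-$d$ SoS
refutation. The program of~\cite{MR} has only the first two families, and maximizes
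$\wtE[\sum_{i,j}x_{i,j}]$.

\subsubsection{Pseudo-sets and degree conventions}\label{sec:conv}
Call a polynomial \emph{simple} if its degree is bounded by an absolute constant. We
start from degree $D$, which exceeds a suitable absolute constant, and perform an
absolutely bounded number of steps. Each step may divide the degree by an absolute
constant, and we do not mention this loss again. An \emph{extension} of $\wtE$ is a
pseudoexpectation on more variables that agrees with $\wtE$ on the old ones, keeps its
simple equations, and keeps its simple bounds up to an absolute constant factor.

A \emph{pseudo-set} $Z\subseteq\Omega$ is a family of simple polynomials $Z(i)$,
$i\in\Omega$, satisfying $Z(i)^2=Z(i)$. Its size is the polynomial
$|Z|=\sum_iZ(i)$. By substitution we may treat the $Z(i)$ as new Boolean variables.
Inclusion and disjointness mean the equations $Z(i)Z'(i)=Z(i)$ and $Z(i)Z'(i)=0$.
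Boolean combinations of boundedly many pseudo-sets are pseudo-sets, and so are
arbitrary disjoint unions. Idempotents are squares, so $Z\subseteq Z'$ and
$|Z'|=O(\beta)$ imply $|Z|=O(\beta)$. A \emph{pseudo-clique} is a pseudo-set of
vertices with $Z(u)Z(v)=0$ for distinct non-adjacent $u,v$.

An \emph{injection} of $Z$ into a finite set is a family of simple idempotents
$\pi_{i,j}$ with $\sum_j\pi_{i,j}=Z(i)$, in which distinct members of any row or column
have product zero. Its image is the pseudo-set $j\mapsto\sum_i\pi_{i,j}$, which has
size $|Z|$. Preimages, inverses and compositions are given by the usual matrix
formulas, and are again simple.

\subsection{The single-clique input}

\begin{definition}[balanced graph]
A \emph{$(D,\mu)$-clique} on a graph is a degree-$D$ pseudoexpectation, with one
variable $x_i$ per vertex, that satisfies the clique equations and the bound
$|\sum_ix_i-\mu|\le\mu^{0.9}$. A graph on $m$ vertices is \emph{$(D,\mu)$-balanced} if
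it has a $(D,\mu)$-clique with $\wtE[x_i]\le3\mu/m$ for all $i$.
\end{definition}

\begin{lemma}[proof in~\ref{app:input}]\label{lem:balanced}
There is an absolute constant $C_2$ such that, if
$\varepsilon:=C_2\sqrt{D/\log m}\le1/100$, then $G(m,1/2)$ is
$(D,\frac12m^{1/2-\varepsilon})$-balanced with probability $1-o(1)$.
\end{lemma}

Averaging makes the marginals nearly equal and the failure probability small. From
now on let
\[
\gamma=\log^{-2}n,\qquad \eta=\log^{-3}n .
\]

\begin{lemma}[proof in~\ref{app:input}]\label{lem:average}
Suppose $\mu\ge n^{2/5}$ and $G(m,1/2)$ is $(D,\mu)$-balanced with probability at least
$1/2$. If $m\lceil\log^8n\rceil\le n'\le n$, then with probability at least $1-n^{-3}$
the graph $G(n',1/2)$ has a $(D,\mu)$-clique with $\wtE[x_i]=(1+O(\eta))\mu/n'$ for all
$i$.
\end{lemma}

\subsection{Key lemmas: sampling, subsets, bijections}
The lemmas in this subsection do not involve the graph.

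\subsubsection{Independent choices}

\begin{lemma}[proof in~\ref{app:sampling}]\label{lem:conc}
Split the variables into base variables and blocks indexed by $i\in I$. Let $\sE_i$ be
a linear map from polynomials in block $i$ to polynomials in the base variables, with
$\sE_i1=1$, extended linearly over all other variables. Let $\wtE$ be a linear
functional with $\wtE\circ\sE_i=\wtE$ for all $i$. Let $e_i$ be a polynomial in the base
and block $i$, and put $\phi_i=\sE_ie_i$.

Suppose each monomial of $h$ meets at most $r$ blocks. Suppose also that
$\wtE[e_ig^2]$ and $\wtE[\phi_ig^2]$ lie in $[0,\wtE[g^2]]$ for all $g$ in the smallest
linear space that contains $h$ and is closed under the maps $\sE_i$. Then
\[
\Bigl|\,\wtE\bigl[h^2\textstyle\sum_ie_i\bigr]^{1/2}
-\wtE\bigl[h^2\sum_i\phi_i\bigr]^{1/2}\Bigr|\le2\sqrt r\,\|h\| .
\]
\end{lemma}

Call $1+u$ \emph{tame} if $u$ is simple and satisfies $|u|\le1/100$.

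\begin{lemma}[proof in~\ref{app:sampling}]\label{lem:sample}
Let $\lambda_{i,c}$ be simple polynomials with $\sum_c\lambda_{i,c}=1$ for each
$i\in I$. Suppose each $\lambda_{i,c}$ equals, as a satisfied equation, the square of a
simple polynomial times a tame factor. Then some extension has a partition of $I$ into
pseudo-sets $Y_c$ with the following properties, for every old pseudo-set
$B\subseteq I$.
\begin{enumerate}[leftmargin=2em,nosep]
\item If $\lambda_{i,c}(1-B(i))=0$ for all $i$, then $Y_c\subseteq B$.
\item If $\sum_iB(i)\lambda_{i,c}=\alpha+O(\beta)$ with $\alpha\ge0$, then
$|B\cap Y_c|=\alpha+O(\beta+\sqrt{D\alpha}+D)$.
\end{enumerate}
\end{lemma}

\subsubsection{Exact sizes}
Each of the next three lemmas treats any number of indices $a$ in a single step.

\begin{lemma}[proof in~\ref{app:exact}]\label{lem:subset}
Let $b_a$ be simple polynomials satisfying $|b_a-\alpha_a|\le\beta_a$. Let $L_a$ be
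integers with $\min\{\alpha_a,L_a-\alpha_a\}\ge100\beta_a+D$. Then some extension has
pseudo-sets $B_a\subseteq[L_a]$ with $|B_a|=b_a$.
\end{lemma}

The polynomials $b_a$ need not be integer-valued.

\begin{lemma}[proof in~\ref{app:exact}]\label{lem:label}
Let $Z_a$ be pseudo-sets with $|Z_a|=N_a$, for integers $N_a\ge D$. Then some extension
has bijections $Z_a\to[N_a]$ and is invariant under permutations of each $[N_a]$.
\end{lemma}

\begin{lemma}[proof in~\ref{app:exact}]\label{lem:inject}
Let $Z_a$ be pseudo-sets with $\bigl||Z_a|-\alpha_a\bigr|\le\beta_a$, where
$\alpha_a\ge0$. Let $N_a\ge\alpha_a+100\beta_a+D$ be integers. Then some extension has
injections $Z_a\to[N_a]$ such that, for every $I\subseteq[N_a]$, the number of elements
of $I$ outside the image is $O\bigl(|I|(N_a-\alpha_a)/N_a+D\bigr)$.
\end{lemma}

\subsection{Construction of the pseudoexpectation}\label{sec:construction}

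\subsubsection{Parameters}
Let $D=C_0d$, $w=C_1D$ and $C=C_0C_1$, where $C_0,C_1$ are large absolute integers. The
constant $C_0$ pays for the losses in degree. The constant $C_1$ is used twice to make
$w$ exceed a quantity $O(D)$, whose implied constant depends on neither $C_0$ nor
$C_1$. Throughout this subsection we assume that
\begin{equation}\label{eq:params}
2^{Cd}\le n^{1/100},\qquad m\le n\,2^{-Cd}\log^{-9}n,\qquad n^{2/5}\le\mu\le\sqrt n,
\end{equation}
and that $G(m,1/2)$ is $(D,\mu)$-balanced with probability at least $1/2$. In particular
$D\le w\le\log n$. Choose an integer $\nu$ so that $T=2^\nu-w$ satisfies
\[
\log^8n\le\Lambda:=T\mu/n\le3\log^8n,\qquad\text{and put}\qquad K=n/T=\mu/\Lambda .
\]
Then $\nu\le\log n$, $\sqrt n\log^8n\le T\le n^{0.61}$ and $n^{0.39}\le K\le\mu$.

We will build $2^\nu$ pseudo-cliques of size about $K$. The indices $a\le T$ are
\emph{main}, and the other $w$ indices are \emph{spare}. Fix disjoint cells
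$P_a\subseteq[n]$ of size $\lceil n^{0.02}\rceil$, one for each index. Let $P'$ be the
union of the spare cells, so that $|P'|\le n^{0.03}$.

\subsubsection{Properties of the random graph}

\begin{lemma}\label{lem:graph}
With high probability, $G\sim G(n,1/2)$ has the following properties.
\begin{enumerate}[leftmargin=2em,nosep]
\item Each main cell $P_a$ contains a $w$-clique $W_a$. With
$U=[n]\setminus\bigcup_{a\le T}W_a$, there are $(D,\mu)$-cliques $\wtE_a$, each on a set
$U_a\subseteq U$ of common neighbors of $W_a$, such that
$\sum_{a:\,i\in U_a}\wtE_a[x_i]=(1+O(\eta))\Lambda$ for every $i\in U$.
\item For each spare $a$ and each vertex $v$, there is a $w$-clique
$W_{a,v}\subseteq P_a$ of neighbors of $v$. There is also a $(D,\mu)$-clique
$\wtE_{a,v}$ on the common neighbors of $W_{a,v}\cup\{v\}$ that lie in no cell.
\end{enumerate}
\end{lemma}

\begin{proof}
Split a main cell into $w$ nearly equal groups. From each group in turn, take the first
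vertex adjacent to all those already taken. A candidate succeeds with probability at
least $2^{-w}\ge n^{-0.01}$, so the search fails with probability
$\exp(-n^{\Omega(1)})$. It examines only pairs inside $P_a$ that meet $W_a$.

Now expose all pairs that meet $\bigcup_aW_a$, and let $U_a$ be the set of common
neighbors of $W_a$ in $U\setminus P_a$. By Chernoff bounds, with high probability every
$U_a$ has size $(1+O(\eta))2^{-w}n$, and every $i\in U$ lies in $(1+O(\eta))2^{-w}T$ of
these sets. The graph $G[U]$ is still uniformly random. Applying
Lemma~\ref{lem:average} to each $G[U_a]$ gives (1).

For (2), fix $a$ and $v$, and run the same search while also requiring adjacency to
$v$. Except with probability $\exp(-n^{\Omega(1)})$, it succeeds and leaves at least
$2^{-w-2}n$ common neighbors outside the cells. No pair among these has been exposed,
so Lemma~\ref{lem:average} applies. Take a union bound over the $wn$ choices of $(a,v)$.
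\end{proof}

Fix a graph with these properties. The rest of the construction is deterministic.

\subsubsection{Covering the vertices}

\begin{lemma}\label{lem:cover}
Some pseudoexpectation of degree $\Omega(D)$ has pseudo-sets $X_a,A_a\subseteq U$ and
$W_a\subseteq P_a$, for $a\in[2^\nu]$, with the following properties.
\begin{enumerate}[leftmargin=2em,nosep]
\item $X_a\cup A_a\cup W_a$ is a pseudo-clique and $|W_a|=w$. For main $a$, the set
$W_a$ is the clique from Lemma~\ref{lem:graph}.
\item The $A_a$ partition $U$, and $|A_a|=O(K)$.
\item $|X_a|=\mu+O(\mu^{0.9})$, and $\sum_aX_a(i)=\Lambda+O(\eta\Lambda)$ for each
$i\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\bigotimes_{a\le T}\wtE_a$, and let $X_a$ be the pseudo-clique of the $a$th
factor. Put $J=2\lceil\log n\rceil$ and $u_i=1-\Lambda^{-1}\sum_{a\le T}X_a(i)$.

Call a product of at most $J$ of the variables $X_a(i)$, all with the same $i$, an
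\emph{atom}. A polynomial $h$ of degree $r$ in the atoms has degree at most $r$ in each
factor. We may therefore take the atoms as our variables. They carry a
pseudoexpectation of degree $\Omega(D)$ that satisfies all simple identities among
them. The powers $u_i,\dots,u_i^J$ are linear in the atoms.

Let $h$ have degree $r\le D/4$ in the atoms, and let $j\le J$. In the original
variables, $u_i^jh$ has degree at most $r+1$ in each factor, and its monomials meet at
most $DJ$ factors. Apply Lemma~\ref{lem:conc} to all polynomials with these two
properties. The blocks are the factors, $\sE_a=\wtE_a$, and $e_a=X_a(i)$. Since
$\sqrt{DJ/\Lambda}=O(\eta)$, we get $|\wtE[u_ig^2]|\le O(\eta)\|g\|^2$ on this space.
Polarization and induction on $j$ give $\|u_i^jh\|\le O(\eta)^j\|h\|$. Thus the bounds
$|u_i^j|\le O(\eta)^j$ hold for $j\le J$.

Apply Lemma~\ref{lem:sample} on $U$ with
\[
\lambda_{i,0}=u_i^J,\qquad
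\lambda_{i,a}=\Lambda^{-1}X_a(i)\,(1+u_i+\dots+u_i^{J-1})\quad(a\le T).
\]
These polynomials are linear in the atoms and sum to $1$. The first is the square of
$u_i^{J/2}$, and the sum in parentheses is tame. We obtain a partition
$A_0,A_1,\dots,A_T$ of $U$, with $A_a\subseteq X_a$ for $a\ge1$. Testing the tame factor
on $X_a(i)h$ gives $0\le\wtE[\lambda_{i,a}h^2]\le2\Lambda^{-1}\wtE[X_a(i)h^2]$. Hence
$\sum_i\lambda_{i,a}=O(K)$ and $|A_a|=O(K)$. Also
$|\sum_i\lambda_{i,0}|\le n\,O(\eta)^J\le1$, so $|A_0|=O(D)$.

Since $C_1$ is large, Lemma~\ref{lem:inject} with $\alpha=0$ gives an injection $\pi$ of
$A_0$ into the $w$ spare indices. For spare $a$, let $A_a$ be the preimage of $a$. This
gives (2). Fix $v_0\in U$, and for $v\in U$ put
\[
s_{a,v}=\pi_{v,a}+\mathbf 1_{v=v_0}\Bigl(1-\sum_{v'}\pi_{v',a}\Bigr).
\]
For each $a$, these are orthogonal idempotents with sum $1$. Take the product with all
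the $\wtE_{a,v}$, and call their pseudo-cliques $X_{a,v}$. For spare $a$ define
\[
X_a(i)=\sum_vs_{a,v}X_{a,v}(i),\qquad W_a(i)=\sum_vs_{a,v}\mathbf 1_{i\in W_{a,v}} .
\]
The equations in (1) hold after multiplication by any $s_{a,v}$, so they hold. The bound
on $|X_a|$ follows from
$\wtE[(|X_a|-\mu)h^2]=\sum_v\wtE[(|X_{a,v}|-\mu)(s_{a,v}h)^2]$. Finally, the spare
indices add at most $w\le\eta\Lambda$ to $\sum_aX_a(i)$.
\end{proof}

\subsubsection{Growing exact cores}

\begin{lemma}\label{lem:core}
There is an integer $M=K+O(\gamma K)$ such that some extension has a partition of $[n]$
into pseudo-cliques $Q_a=R_a\sqcup F_a$, for $a\in[2^\nu]$, with $|R_a|=M$ and
$|F_a|=O(\gamma K)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sample} on $U\setminus P'$ with
$\lambda_{i,a}=(1-\gamma)X_a(i)/\Lambda$ and $\lambda_{i,0}=1-\sum_a\lambda_{i,a}$. Here
$\lambda_{i,0}=\gamma+O(\eta)$ is $\gamma$ times a tame factor. We obtain a partition
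$Z_0,Z_1,\dots,Z_{2^\nu}$ such that, for $a\ge1$,
\[
Z_a\subseteq X_a,\qquad |Z_a|=(1-\gamma)K+O(K^{0.9}),\qquad |A_a\cap Z_0|=O(\gamma K).
\]
The last bound uses
$0\le\wtE[A_a(i)\lambda_{i,0}h^2]\le2\gamma\,\wtE[A_a(i)h^2]$. No $W_a$ meets
$U\setminus P'$, so all the sets $Z_a$ and $W_a$ are pairwise disjoint.

By Lemma~\ref{lem:inject}, inject each $Z_a$ with $a\ge1$ into $[N]$, where
$N=\lceil(1-\gamma)K+K^{0.91}\rceil\le K$. Split $[N]$ into sets $I_1,\dots,I_{20}$, with
$|I_j|=\lfloor K^{j/20}\rfloor$ for $j<20$. Let $Z_{a,j}$ be the preimage of $I_j$. The
same lemma bounds its deficit:
\[
\zeta_{a,j}:=|I_j|-|Z_{a,j}|=O(K^{j/20-0.09}+D).
\]
Thus $\zeta_{a,1}=O(D)$, and $\zeta_{a,j}=o(|I_{j-1}|)$ for $j\ge2$.

We fill each deficit from the exact set built in the previous step. Put $R_{a,0}=W_a$
and $M_0=w$. Suppose $R_{a,j-1}\subseteq W_a\cup Z_{a,1}\cup\dots\cup Z_{a,j-1}$ has size
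exactly $M_{j-1}$. Identify it with $[M_{j-1}]$ by Lemma~\ref{lem:label}. Then use
Lemma~\ref{lem:subset} to select a subset of size
$\lfloor M_{j-1}/2\rfloor+\zeta_{a,j}$. Let $R_{a,j}$ be the union of this subset and
$Z_{a,j}$. The deficit cancels, so $|R_{a,j}|$ equals the integer
\[
M_j=|I_j|+\lfloor M_{j-1}/2\rfloor .
\]
The hypothesis of Lemma~\ref{lem:subset} holds for $j=1$ because $C_1$ is large, and for
$j\ge2$ because $M_{j-1}\ge|I_{j-1}|$. Each step is done for all $a$ at once.

Set $R_a=R_{a,20}$ and $M=M_{20}=(1-\gamma)K+O(K^{0.95})$. Define
\[
Q_a=Z_a\cup W_a\cup\Bigl(A_a\setminus\bigcup_{a'\ge1}(Z_{a'}\cup W_{a'})\Bigr),
\qquad F_a=Q_a\setminus R_a .
\]
By Lemma~\ref{lem:cover}, the $Q_a$ are pseudo-cliques and partition $[n]$. The part of
$F_a$ inside $Z_a\cup W_a$ has size $|Z_a|+w-M=O(K^{0.95})$. The rest of $F_a$ lies in
$(A_a\cap Z_0)\cup P'$. Hence $|F_a|=O(\gamma K)$.
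\end{proof}

\subsubsection{Cutting to the prescribed sizes}

\begin{lemma}\label{lem:cut}
If $k_j\le\kappa:=\mu/\log^{14}n$ for all $j$ and $\sum_jk_j\le n$, then some
pseudoexpectation of degree $\Omega(D)$ satisfies $\cS(G;k_1,\dots,k_t)$.
\end{lemma}

\begin{proof}
We may assume $\sum_jk_j=n$, by adding labels of size $1$ and discarding them at the
end. Take a set of $n$ \emph{positions}, of which label $j$ owns $k_j$. We distribute
the labels among the indices $a$, and then match $Q_a$ with the positions that $a$ has
received.

\emph{Pools.} Put $g=\lceil\log^2n\rceil$ and $\ell=K/(\nu g)$, so that
$\kappa\le\gamma\ell$. Greedily group labels into \emph{bundles} that own between $\ell$
and $\ell+\kappa$ positions. This yields $(1-o(1))n/\ell$ bundles, of at most $\kappa+1$
different sizes. All but $g(\kappa+1)\le\sqrt n=o(n/\ell)$ of them can be arranged in
\emph{pools}, each made of $g$ bundles of equal size.

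Identify the indices with the vertices of the hypercube $\{0,1\}^\nu$, and assign a
different pool to each edge $e$. This is possible, since it takes
$g\nu2^{\nu-1}=(\frac12+o(1))n/\ell$ bundles. Let $\ell_e=\ell+O(\gamma\ell)$ be the
bundle size on $e$. Hand out all other labels one at a time, each to an index that
currently has the fewest positions. Index $a$ receives in this way a fixed set $\Phi_a$
of $K/2+O(\gamma K)$ positions.

\emph{Balancing.} If every pool were split evenly between its endpoints, the surplus of
vertices at $a$ would be
\[
\xi_a=|Q_a|-|\Phi_a|-\frac g2\sum_{e\ni a}\ell_e=O(\gamma K).
\]
The equation $\sum_a\xi_a=0$ holds because the $Q_a$ partition $[n]$. We remove the
surpluses by dimension exchange~\cite{Cybenko}. Let $\xi^{(i)}$ be the average of $\xi$
over the first $i$ coordinates, and put $f_{a,i}=\xi^{(i-1)}_a-\xi^{(i)}_a$. These are
simple polynomials, with $f_{a,i}=O(\gamma K)$ and $\sum_if_{a,i}=\xi_a$. Moreover,
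$f_{a',i}=-f_{a,i}$ if $e=\{a,a'\}$ is an edge in direction $i$.

For each such edge, use Lemma~\ref{lem:subset} to give exactly $g/2+f_{a,i}/\ell_e$ of
its bundles to $a$, and give the others to $a'$. The lemma applies because
$f_{a,i}/\ell_e=O(\gamma\nu g)=o(g)$ and $D=o(g)$. Let $\Psi_a\supseteq\Phi_a$ be the
pseudo-set of all positions now held by $a$. The $\Psi_a$ partition the positions, each
label goes to exactly one index, and $|\Psi_a|=|Q_a|$.

\emph{Matching.} Inject $F_a$ into $\Phi_a$ by Lemma~\ref{lem:inject}, with $\alpha=0$.
The unused part of $\Psi_a$ has size $|Q_a|-|F_a|=M$. By Lemma~\ref{lem:label}, both
this part and $R_a$ have bijections with $[M]$. Composing them completes a bijection
$\pi^a:Q_a\to\Psi_a$. Define
\[
x_{i,j}=\sum_a\ \sum_{q\text{ owned by }j}\pi^a_{i,q}.
\]
Together the $\pi^a$ form a bijection from vertices to positions. This gives
Booleanity and the disjointness, size and covering equations.

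For the clique equations, let $u,v$ be distinct and non-adjacent, and consider a term
$\pi^a_{u,q}\pi^{a'}_{v,q'}$ of $x_{u,j}x_{v,j}$. If $a\ne a'$, it vanishes because
label $j$ goes to only one index. If $a=a'$, it vanishes because $Q_a$ is a
pseudo-clique.
\end{proof}

\subsection{SoS lower bound}

\begin{theorem}[reduction]\label{thm:reduction}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $m$ and
$\mu$ satisfy~\eqref{eq:params}, and suppose $G(m,1/2)$ is $(Cd,\mu)$-balanced with
probability at least $1/2$. Then, with high probability over $G\sim G(n,1/2)$, every
system $\cS(G;k_1,\dots,k_t)$ with $\max_jk_j\le\mu/\log^{14}n$ and $\sum_jk_j\le n$ is
satisfied by some degree-$d$ pseudoexpectation.
\end{theorem}

\begin{proof}
Since $D\le Cd$, the assumptions of Section~\ref{sec:construction} hold. The event in
Lemma~\ref{lem:graph} does not depend on the $k_j$. On this event,
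Lemmas~\ref{lem:cover}--\ref{lem:cut} give a solution of degree at least $c'D$. The
constant $c'>0$ is absolute and independent of $C_0$ and $C_1$. Take $C_0\ge1/c'$.
\end{proof}

\begin{theorem}[SoS lower bound]\label{thm:main}
There is an absolute constant $c$ such that, for every $d=d(n)\ge2$, the following holds
with high probability over $G\sim G(n,1/2)$. For all $t$ and all positive integers
$k_1,\dots,k_t$ with
\[
\max_jk_j\le n^{1/2-c\sqrt{d/\log n}}\qquad\text{and}\qquad\sum_jk_j\le n,
\]
some degree-$d$ pseudoexpectation satisfies $\cS(G;k_1,\dots,k_t)$.
\end{theorem}

\begin{proof}
The claim is vacuous unless $d\le(\log n)/(4c^2)$. Put
$m=\lfloor n2^{-Cd}\log^{-9}n\rfloor$, $\varepsilon=C_2\sqrt{Cd/\log m}$ and
$\mu=\frac12m^{1/2-\varepsilon}$. For large $c$ we have $2^{Cd}\le n^{1/100}$,
$m\ge n^{0.98}$ and $\varepsilon\le1/100$. Thus~\eqref{eq:params} holds, and
Lemma~\ref{lem:balanced} supplies the hypothesis of Theorem~\ref{thm:reduction}. Finally,
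\[
\log\frac{\mu}{\log^{14}n}\ge\tfrac12\log n-O\bigl(\sqrt{d\log n}+d+\log\log n\bigr)
\ge\tfrac12\log n-c\sqrt{d\log n}.\qedhere
\]
\end{proof}

In particular, the relaxation of~\cite{MR} has value at least $kt$ whenever
$k\le n^{1/2-c\sqrt{d/\log n}}$ and $kt\le n$.

\begin{remark}
Degree $2$ nearly matches Theorem~\ref{thm:main}. Disjointness makes
$1-\sum_jx_{i,j}$ idempotent, which forces $\sum_jk_j\le n$. Let $A$ be the $\pm1$
adjacency matrix with zero diagonal. Any solution has
$k_j^2-k_j=\wtE[\sum_{u,v}A_{u,v}x_{u,j}x_{v,j}]\le\|A\|k_j$, and $\|A\|=(2+o(1))\sqrt n$
with high probability~\cite{FK}. So for $2\le d=o(\log n)$ and $\sum_jk_j\le n$, the
refutation threshold is $\max_jk_j=n^{1/2+o(1)}$, whatever the number of cliques.
\end{remark}

\appendix
\section{Technical lemmas for Section~\ref{sec:main}}

\subsection{Single-clique proofs}\label{app:input}
Let $G\sim G(m,1/2)$, with $G_e=1$ for edges and $G_e=-1$ for non-edges. For a set $H$ of
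pairs, let $V(H)$ be its set of endpoints and let $\chi_H=\prod_{e\in H}G_e$. The only
SoS lower bound we import is the positivity theorem of~\cite{BHKKMP}. The functional
below is equation (2.3) of the arXiv version, and is analyzed there in Sections 5--7.

\begin{theorem}[\cite{BHKKMP}]\label{thm:bhk}
There is an absolute constant $C_*\ge100$ with the following property. Suppose
$C_*\log\log m/\log m\le\varepsilon<1/2$ and
$C_*D'/\varepsilon\le\tau\le(\varepsilon/C_*)\log m$. Put $p=m^{-1/2-\varepsilon}$ and
\[
\cB[x_S]=\sum_{H:\,|V(H)\cup S|\le\tau}p^{|V(H)\cup S|}\chi_H\qquad(|S|\le D').
\]
With probability $1-o(1)$, $\cB[f^2]\ge0$ for all $f$ of degree at most $D'/2$.
\end{theorem}

We convert a moment estimate into a bound by means of an eigenvalue estimate. Kothari
and Manohar~\cite{KM} use this idea for their covering inequalities.

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
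Let $D'=240D$. For large $C_2$ and $m$, some integer $\tau$ meets the conditions of
Theorem~\ref{thm:bhk}. Both $2^\tau$ and $\log m$ are then at most
$m^{\varepsilon/100}$. Put $\mu=pm/2$.

\emph{Step 1: individual moments.} Summing over the pairs inside $S$ gives
\[
\cB[x_S]=p^{|S|}\prod_{e\in\binom S2}(1+G_e)\Bigl(1+\sum_{v=1}^{\tau-|S|}p^vY_{S,v}\Bigr).
\]
Here $Y_{S,v}$ is the sum of $\chi_H$ over all $H$ with no pair inside $S$ and exactly
$v$ endpoints outside $S$. Let $q=2\lceil D'\log m\rceil$. A $q$-tuple of such sets
contributes to $\E[Y_{S,v}^q]$ only if each endpoint outside $S$ occurs in at least two
of them. There are then at most $qv/2$ such endpoints, so
$\E[Y_{S,v}^q]\le m^{qv/2}\bigl((qv)^v2^{\tau v}\bigr)^q$. Hence $\sum_vp^vY_{S,v}$ has
$L^q$ norm at most $\sum_{v\ge1}(m^{-\varepsilon}q\tau2^\tau)^v=o(1)$. It exceeds $1/2$
in absolute value with probability at most $2^{-q}\le m^{-2D'}$.

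By a union bound, with high probability this happens for no $S$ with $|S|\le D'$. Then
$\rho=\cB/\cB[1]$ is a pseudoexpectation. Its moments $\rho_S=\rho[x_S]$ vanish on
non-cliques and are at least $p^{|S|}/3$ on cliques. Also $\rho_{\{i\}}\le3p$.

\emph{Step 2: thinning.} Obtain $y$ from $x$ by keeping each vertex independently with
probability $1/2$. That is, define $\wtE[y_S]=2^{-|S|}\rho_S$. Given $x$, the variable
$y_i$ has mean $x_i/2$ and variance $x_i/4$. Therefore
\begin{equation}\label{eq:thin}
\wtE[f^2]=\sum_S4^{-|S|}\rho\bigl[x_S\,(\partial_Sf)(x/2)^2\bigr].
\end{equation}
So $\wtE$ is a degree-$D'$ pseudoexpectation. It satisfies the clique equations, and
$\wtE[y_i]\le3\mu/m$. It remains to bound $u=(\sum_iy_i-\mu)/\mu$.

Let $f=\sum_Af_Ay_A$ have degree at most $D$ and $\|f\|=1$. We may discard the terms in
which $A$ is not a clique. For a clique $S$ with $|S|\le D$, put
\[
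g_S=\frac{\rho[x_S(\partial_Sf)(x/2)]}{\rho_S}
=\sum_{A\supseteq S}2^{|S|-|A|}\frac{\rho_A}{\rho_S}f_A .
\]
Cauchy--Schwarz and~\eqref{eq:thin} give $\rho_Sg_S^2\le4^{|S|}$, so $|g_S|\le m^D$. As
$0\le\rho_A\le\rho_S$, we get $|f_S|\le m^D+\sum_{A\supsetneq S}|f_A|$. Downward
induction on $|S|$ yields $|f_S|\le m^D(3m)^{D-|S|}$, and thus
\begin{equation}\label{eq:l1}
\textstyle\sum_S|f_S|\le m^{3D}.
\end{equation}

\emph{Step 3: a moment of the size.} Let $j$ be the power of two in $[30D,60D)$, and let
$\Theta(x)=\E[u^{2j}\mid x]$. Thus $\wtE[u^{2j}]=\rho[\Theta]$. Consider the true
distribution in which $v\le\tau$ coordinates of $x$ equal $1$ and the others are
independent Bernoulli$(p)$. Under it, $\sum_iy_i$ is a sum of independent Bernoulli
variables with mean $\mu+O(\tau)$. By Bernstein's inequality, the $L^{2j}$ norm of $u$ is
$O((\tau+j\sqrt\mu)/\mu)\le m^{-0.225}$.

Now consider the coefficient of $\chi_H$ in $\cB[\Theta]$, where $|V(H)|=v\le\tau$. If
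$v\le\tau-2j$, the truncation has no effect. The coefficient is then $p^v$ times the
moment $\E[u^{2j}]$ under the distribution above, so it is at most $p^vm^{-0.45j}$. For
any $v$, its absolute value is at most $p^v\E[(2+u)^{2j}]\le p^v3^{2j}$, because the
coefficients of $2+u$ are the absolute values of those of $u$.

There are at most $m^v2^{\tau v}\le p^{-2v}m^{-\varepsilon v}$ sets $H$ with $v$
endpoints. Parseval's identity gives
\[
\E_G\bigl[\cB[\Theta]^2\bigr]\le2m^{-0.9j}+2\cdot3^{4j}m^{-\varepsilon(\tau-2j)}
\le3m^{-0.9j}.
\]
By Markov's inequality, $\wtE[u^{2j}]\le m^{-0.4j}$ with high probability.

\emph{Step 4: the bound.} We have $\|y_Su^j\|\le\|u^j\|$ for $|S|\le D$, since $y_S$ is
idempotent. So~\eqref{eq:l1} gives $\|u^jf\|\le m^{3D-0.2j}$. By repeated
Cauchy--Schwarz,
\[
|\wtE[uf^2]|\le\|uf\|\le\|u^2f\|^{1/2}\le\dots\le\|u^jf\|^{1/j}\le m^{-0.1}\le\mu^{-0.1}.
\]
If instead $\|f\|=0$, then $\wtE[uf^2]=0$ by Cauchy--Schwarz. The restriction of $\wtE$
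to degree $D$ is the required $(D,\mu)$-clique.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Choose a witness for each balanced graph on $m$ vertices, compatibly with isomorphisms.
This can be done by averaging over automorphisms. Assign the zero functional to all
other graphs. For an $m$-set $S\subseteq[n']$, let $\mathcal L_S$ be the functional
assigned to $G[S]$, with the variables outside $S$ set to zero. Let $\mathcal L$ be the
average of $\mathcal L_S$ over all $S$. If $\mathcal L[1]>0$, then
$\mathcal L/\mathcal L[1]$ is a $(D,\mu)$-clique, by convexity.

Let $p_0\ge1/2$ be the probability of being balanced. Each $\mathcal L_S[1]$ lies in
$\{0,1\}$ and has mean $p_0$. For $i\in S$, the variable $(m/\mu)\mathcal L_S[x_i]$ lies
in $[0,3]$, and by symmetry it has mean $p_0(1+O(\mu^{-0.1}))$. Its average over
$S\ni i$ is $(n'/\mu)\mathcal L[x_i]$.

We use Hoeffding's argument for $U$-statistics~\cite{Hoeffding}. There are
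$L=\lceil\log^8n\rceil$ sets $S$ that pairwise meet exactly in $i$. They induce
independent graphs. The average over all $S\ni i$ is a convex combination of averages
over such families. By Jensen's inequality for the moment generating function, it obeys
Hoeffding's bound for $L$ independent terms. So it deviates from its mean by more than
$\eta$ with probability $\exp(-\Omega(\eta^2L))=\exp(-\Omega(\log^2n))$. The same holds
for $\mathcal L[1]$, using families of disjoint sets. A union bound over $i$ finishes
the proof.
\end{proof}

\subsection{A positivity criterion}

\begin{lemma}\label{lem:product}
If $1+u_1,\dots,1+u_r$ are tame, then $\wtE[h^2\prod_i(1+u_i)]\ge0$, provided that the
degree of $\wtE$ is at least $2\deg h$ plus a sufficiently large constant times $r$.
\end{lemma}

\begin{proof}
Assume $r\ge1$, and regard the $u_i$ as formal variables. Let $P=\prod_i(1+u_i)$, and
let $A$ be the Taylor polynomial of $\sqrt P$ of total degree $r$. The coefficients of
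$\sqrt P$ are dominated in absolute value by those of $\prod_i(1-u_i)^{-1/2}$. Hence
$P-A^2$, which has only terms of degree above $r$, is dominated by
$\prod_i(1-u_i)^{-1}$. Repeated use of~\eqref{eq:op} gives
$\|Ag\|\le0.99^{-r/2}\|g\|$ for $g=Ah$, as well as $\|Ph\|\ge0.99^r\|h\|$ and
\[
\|(P-A^2)h\|\le\sum_{j>r}\binom{j+r-1}{j}100^{-j}\|h\|\le0.04^r\|h\| .
\]
It follows that $\|Ah\|\ge0.99^{r/2}(0.99^r-0.04^r)\|h\|\ge0.9^r\|h\|$. Therefore
$\wtE[Ph^2]\ge(0.81^r-0.04^r)\|h\|^2\ge0$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\cK$ map polynomials in old and new variables to polynomials in the old variables.
Suppose that $\cK$ is linear over the old polynomials, $\cK1=1$, and
$\deg\cK f=O(\deg f)$. Suppose also that, for $f$ of degree $r$, the polynomial
$\cK(f^2)$ is a sum of terms of two kinds:
\begin{enumerate}[leftmargin=2em,nosep]
\item a square of degree $O(r)$ times $O(r)$ tame factors;
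\item a simple polynomial $q$ with $q=0$ satisfied, times a polynomial of degree $O(r)$.
\end{enumerate}
Then $\wtE\circ\cK$ is an extension, in which bounds grow by a factor of at most $100$.
\end{lemma}

\begin{proof}
Positivity follows from Lemma~\ref{lem:product}. Old equations persist by linearity. If
$|q|\le\beta$, then $1\pm q/(100\beta)$ is one more tame factor. Hence
$\wtE[(100\beta\pm q)\cK(f^2)]\ge0$.
\end{proof}

\subsection{Sampling proofs}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The $\sE_i$ are commuting idempotents. They are self-adjoint, since
$\wtE[f\,\sE_ig]=\wtE[\sE_if\,\sE_ig]$. So the Efron--Stein components~\cite{ES}
$h_S=\prod_{i\in S}(1-\sE_i)\prod_{i\notin S}\sE_i\,h$ are orthogonal. They vanish for
$|S|>r$, and therefore
\[
\sum_i\|h-\sE_ih\|^2=\sum_S|S|\,\|h_S\|^2\le r\|h\|^2 .
\]
The seminorms $\wtE[e_ig^2]^{1/2}$ and $\wtE[\phi_ig^2]^{1/2}$ are at most $\|g\|$, and
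they agree at $g=\sE_ih$. At $g=h$ they thus differ by at most $2\|h-\sE_ih\|$. The
triangle inequality in $\ell^2(I)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Introduce variables $y_{i,c}=Y_c(i)$. Let $f|_{i,c}$ be obtained from $f$ by setting
$y_{i,c}=1$ and $y_{i,c'}=0$ for $c'\ne c$. Put $\sE_if=\sum_c\lambda_{i,c}f|_{i,c}$ and
$\cK=\prod_i\sE_i$. On a monomial, $\cK$ gives zero if some $i$ occurs with two values
of $c$. Otherwise it replaces each $y_{i,c}$ by $\lambda_{i,c}$. The partition equations
and property (1) follow.

For each $i$ we have the covariance identity
\[
\sE_i(fg)=\sE_if\,\sE_ig+\sum_{c<c'}\lambda_{i,c}\lambda_{i,c'}
(f|_{i,c}-f|_{i,c'})(g|_{i,c}-g|_{i,c'}).
\]
Apply it to $f^2$ for all $i$ in turn, where $\deg f=r$. Terms with differences at more
than $r$ indices vanish. Every other term is a square of degree $O(r)$ times at most
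$2r$ of the $\lambda_{i,c}$. So Lemma~\ref{lem:kernel} applies.

For (2), use Lemma~\ref{lem:conc} with $r=D$, $e_i=B(i)y_{i,c}$ and
$\phi_i=B(i)\lambda_{i,c}$. In the extension, each formerly tame factor $1+u$ satisfies
$|u|\le1$. Hence both $\phi_i$ and
$1-\phi_i=(1-B(i))+\sum_{c'\ne c}B(i)\lambda_{i,c'}$ are nonnegative against squares,
as that lemma requires. Squaring its conclusion gives (2).
\end{proof}

\subsection{Subset, bijection, and injection proofs}\label{app:exact}
The first proof uses the functional of~\cite{Grigoriev}, with a polynomial in place of
its numerical parameter. The harmonic decomposition is the one in Blekherman's analysis
of that functional; see~\cite{LPWY}, and also~\cite{FM}.

\begin{proof}[Proof of Lemma~\ref{lem:subset}]
First take one index, with new variables $y_1,\dots,y_L$ and $|y|=\sum_iy_i$. Define
$\cK y_S=(b)_{|S|}/(L)_{|S|}$ for $|S|\le D$. From
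$|y|y_S=|S|y_S+\sum_{i\notin S}y_{S\cup\{i\}}$ we get $\cK(|y|f)=b\,\cK f$. This is the
size equation.

Let $\mathcal H_j$ be the space of homogeneous multilinear polynomials of degree $j$
annihilated by $\sum_i\partial_i$. We use the inner product of coefficient vectors. The
adjoint of $\sum_i\partial_i$ sends $y_S$ to $(|y|-|S|)y_S$. By induction on $r$, the
polynomials of degree at most $r$ are therefore spanned by the products $|y|^ih$ with
$h\in\mathcal H_j$ and $i+j\le r$.

Each $h\in\mathcal H_j$ satisfies $h(y)=h(y-\theta\mathbf 1)$. So for independent
Bernoulli$(\theta)$ variables and $h'\in\mathcal H_{j'}$, we have
$\E[hh']=\mathbf 1_{j=j'}\theta^j(1-\theta)^j\langle h,h'\rangle$. The linear map
$\theta^s\mapsto(b)_s/(L)_s$ turns this expectation into $\cK$. By induction on $j$, it
sends $\theta^i(1-\theta)^j$ to $(b)_i(L-b)_j/(L)_{i+j}$. Thus
\[
\cK(hh')=\mathbf 1_{j=j'}\frac{(b)_j(L-b)_j}{(L)_{2j}}\langle h,h'\rangle .
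\]

For several indices, take the product of these maps, and fix orthonormal bases of the
spaces $\mathcal H_j$. Write $f$ of degree $r$ as
$\sum_{\mathbf h}f_{\mathbf h}\prod_ah_a$. Here $h_a$ is a basis element of degree $j_a$,
with $\sum_aj_a\le r$, and $f_{\mathbf h}$ has degree at most $r$ in the old variables
and the sums $|y_a|$. Then
\[
\cK(f^2)=\sum_{\mathbf h}\bigl(f_{\mathbf h}\big|_{|y_a|=b_a}\bigr)^2
\prod_a\frac{(b_a)_{j_a}(L_a-b_a)_{j_a}}{(L_a)_{2j_a}} .
\]
Each product has at most $2r$ factors of the form $b_a-i$ or $L_a-b_a-i$, with $i<D$. By
hypothesis, each of these is a positive constant times a tame factor. Apply
Lemma~\ref{lem:kernel}.
\end{proof}

The next proof transfers positivity from a true distribution by symmetry, in the spirit
of~\cite{Potechin}.

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Take the ground sets $\Omega_a$ to be disjoint, and likewise the targets $[N_a]$. Let
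$z_i$ be the membership variables. Note that $N_a=\wtE|Z_a|\le|\Omega_a|$. Introduce
variables $\pi_{i,j}$ for $(i,j)\in\bigcup_a\Omega_a\times[N_a]$. For a set $A$ of such
pairs, let $V(A)$ be its set of first coordinates, and let $s_a$ be its number of pairs
with index $a$. Put $\omega(A)=\prod_a1/(N_a)_{s_a}$ if $A$ is a matching, and
$\omega(A)=0$ otherwise. Define
\[
\cK\pi_A=\omega(A)\,z_{V(A)} .
\]
Products within a row or column vanish. If a matching $A$ misses $i\in\Omega_a$, then
$i$ has $N_a-s_a$ free targets, so $\sum_j\cK(\pi_A\pi_{i,j})=z_i\,\cK\pi_A$. If $A$
misses $j\in[N_a]$, then
$\sum_i\cK(\pi_A\pi_{i,j})=\frac{|Z_a|-s_a}{N_a-s_a}\cK\pi_A$. The cases where $A$ covers
$i$ or $j$ are immediate. This proves the equations of a bijection. Invariance is clear.

For positivity, fix $r\le D/2$. Call a true set $Z$ \emph{valid} if it has exactly $N_a$
elements in each $\Omega_a$. For valid $Z$, consider the matrix $(\omega(A\cup B))$,
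indexed by the sets of at most $r$ pairs with first coordinates in $Z$. It is the moment
matrix of independent uniform bijections, so it has a unique PSD square root $\Sigma_Z$.

By uniqueness, $\Sigma_Z$ is equivariant under permutations of the sets $\Omega_a$. Any
two valid sets containing $V(A\cup B)$ are related by such a permutation fixing
$V(A\cup B)$ pointwise. Hence $\sigma(A,B):=\Sigma_Z(A,B)$ does not depend on $Z$. It is
defined for all $A,B$ of size at most $r$, because $2r\le N_a$.

Fix $A,B$ and put $S=V(A\cup B)$. The polynomial
\[
\sum_{|A'|\le r}\sigma(A',A)\,\sigma(A',B)\,z_{S\cup V(A')}
\]
is $z_S$ times a polynomial of degree at most $r$ in the other variables, symmetric
within each $\Omega_a\setminus S$. It therefore equals $z_S\,P(|Z_1|,|Z_2|,\dots)$ for
some $P$ of degree at most $r$. Evaluating at a valid $Z\supseteq S$ shows that
$P(N_1,N_2,\dots)=\omega(A\cup B)$.

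Now let $f=\sum_Af_A\pi_A$ have degree $r$, where the $f_A$ are old polynomials. Modulo
multiples of degree $O(r)$ of the polynomials $|Z_a|-N_a$, we have shown that
\[
\cK(f^2)=\sum_{|A'|\le r}\Bigl(\sum_A\sigma(A',A)\,z_{V(A\cup A')}\,f_A\Bigr)^2 .
\]
Apply Lemma~\ref{lem:kernel}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inject}]
Use Lemma~\ref{lem:subset}, with $L_a=\lceil2(N_a-\alpha_a)\rceil$, to create
$N_a-|Z_a|$ dummy elements. Apply Lemma~\ref{lem:label} to their union with $Z_a$, and
restrict the resulting bijection to $Z_a$.

Fix an index $a$ and drop it from the notation. Let $\delta_j$ be the idempotent
indicating that $j$ is outside the image. Then $\sum_j\delta_j=N-|Z|=O(N-\alpha)$. The
transposition $\tau_{j,j'}$ of two targets acts on polynomials as a self-adjoint
isometry. Hence
\begin{equation}\label{eq:swap}
\|\delta_jh\|=\|\delta_{j'}\,\tau_{j,j'}h\|\le\|\delta_{j'}h\|+\|h-\tau_{j,j'}h\| .
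\end{equation}
Let $\Delta=\sum_{j<j'}(1-\tau_{j,j'})$, acting on polynomials of degree at most
$r=\deg h$. A monomial is moved by at most $rN$ transpositions. So $\Delta$ has norm at
most $2rN$ for the $\ell^1$ norm on coefficients, and its eigenvalues have modulus at
most $2rN$. On the quotient by the null space of $\|\cdot\|$, it is self-adjoint and has
no new eigenvalues. Consequently
\[
\sum_{j,j'}\|h-\tau_{j,j'}h\|^2=4\,\wtE[h\,\Delta h]\le8rN\|h\|^2 .
\]
Square~\eqref{eq:swap}, sum over $j\in I$, and average over $j'\in[N]$. This gives
\[
0\le\wtE\Bigl[h^2\sum_{j\in I}\delta_j\Bigr]
\le\frac{2|I|}{N}\,\wtE\bigl[(N-|Z|)h^2\bigr]+16r\|h\|^2
\le O\Bigl(\frac{|I|(N-\alpha)}{N}+D\Bigr)\|h\|^2 .\qedhere
\]
\end{proof}

\end{document}
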